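# Error bounds and local quadratic convergence of Newton-type methods for generic finite extensive-form games with perfect recall

Claude

*Autonomous unpublished manuscript*

**Abstract** The Nash equilibria of a finite extensive-form game with perfect recall are described by a complementarity system. For open sets of payoffs, its solutions can be nonisolated and violate strict complementarity. We prove that, for any number of players and all payoffs outside a closed semialgebraic null set, the distance from a strategy profile to the equilibrium set is at most a constant times the total gain available from unilateral deviations. We also characterize the games in which this bound holds uniformly under small changes of the payoffs, by three conditions that extend Harsanyi's regularity. In these games, a smooth reformulation of the complementarity system satisfies a Lipschitzian error bound at every solution. The LP-Newton and constrained Levenberg–Marquardt methods applied to it converge Q-quadratically from every feasible point with sufficiently small residual. In contrast, the piecewise error bound fails at some solution for an open set of three-player games.

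**Keywords** Complementarity system · Extensive-form game · Nonisolated solution · Error bound · LP-Newton method · Levenberg–Marquardt method

## 1 Introduction

This paper deals with error bounds and Newton-type methods for the complementarity system

$$Ex=d,\quad E^\top v-g(x)-w=0,\quad x\ge 0,\ w\ge 0,\ x^\top w=0, \tag{1}$$

which describes the Nash equilibria of a finite $N$-player game in extensive form with perfect recall. Here $x$ collects the players' strategies in sequence form [19], the polynomial mapping $g$ collects their payoff gradients, and $v$, $w$ are multipliers. The number of unknowns is linear in the size of the game tree. Definitions are given in Sect. 2.

Set $z:=(x,v,w)$ and $\Omega:=\{z\mid x\ge0,\ w\ge0\}$. The solution set $Z$ of (1) is the set of zeros in $\Omega$ of either of the mappings

$$F(z):=\begin{pmatrix}Ex-d\\ E^\top v-g(x)-w\\ \min\{x,w\}\end{pmatrix},\qquad H(z):=\begin{pmatrix}Ex-d\\ E^\top v-g(x)-w\\ x\circ w\end{pmatrix}, \tag{2}$$

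where the minimum and the product are componentwise. Given an iterate $s\in\Omega\setminus Z$, the LP-Newton method [6] for $H$ takes the next iterate from a solution of

$$\min_{z\in\Omega,\,\gamma}\ \gamma\quad\text{s.t.}\quad \|H(s)+JH(s)(z-s)\|\le\gamma\|H(s)\|^2,\quad \|z-s\|\le\gamma\|H(s)\|. \tag{3}$$

With the infinity norm, this is a linear program. The constrained Levenberg–Marquardt method [14] solves instead

$$\min_{z\in\Omega}\ \|H(s)+JH(s)(z-s)\|_2^2+\|H(s)\|_2^2\,\|z-s\|_2^2. \tag{4}$$

Fischer, Herrich, Izmailov and Solodov [7] proved that such methods, applied to a min-reformulation like $F$, converge locally quadratically under a piecewise error bound. This condition asks for an error bound on every branch of the complementarity system. They verified it under noncriticality or constant rank assumptions at a given solution. It is natural to ask whether the required error bounds can be expected *without* assumptions at the solution, for problems whose degeneracy cannot be perturbed away.

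Extensive-form games are such a class. Behavior at unreached information sets is restricted only by inequalities. Hence continua of equilibria, and pairs $x_a=w_a=0$, persist under all small changes of the payoffs. Sard's theorem for the right-hand side of (1) does not help, because at such equilibria the payoffs have no influence on some of the equations.

Let us recall what is known. For generic games in normal form, Harsanyi [11] showed that all equilibria are strictly complementary and have a nonsingular Jacobian. For generic games in extensive form, Kreps and Wilson [15] proved that the equilibria induce finitely many distributions on the leaves; see also [9], and [1] for generic continuity of equilibrium correspondences. These results give no Lipschitzian estimate for approximate equilibria. With three players, very accurate approximate equilibria can be far from all exact ones [5].

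For two players $g$ is affine, and $F$ provides a local error bound by [18]. For two-player zero-sum games, polyhedral error bounds underlie the methods in [8,20]. The quadratic convergence results for general games in [4,21] assume conditions that make the solution isolated. We know of no result covering all equilibria of a generic extensive-form game with three or more players.

Our main result is that, for every finite tree with perfect recall and generic payoffs $u$, there is $\kappa>0$ with

$$\operatorname{dist}[b,\mathrm{NE}(u)]\le\kappa\operatorname{gap}_u(b)\quad\text{for all behavior profiles } b. \tag{5}$$

Here $\mathrm{NE}(u)$ is the equilibrium set, and $\operatorname{gap}_u(b)$ is the sum of the players' best gains from unilateral deviations. The gap corresponds to the products $x\circ w$, so one would not expect (5) without strict complementarity. For instance, if two players choose $\xi_1,\xi_2\in[0,1]$ and both receive $-\xi_1\xi_2$, then the gap is $2\xi_1\xi_2$, while the distance is $\min\{\xi_1,\xi_2\}$.

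The explanation of (5) was suggested by [7, Sect. 8]. There, a product reformulation for games with shared constraints retains an error bound if each active constraint has a positive multiplier for *some* player. A similar mechanism appears by itself in generic game trees: a small probability of deviations that cost the deviators nothing creates first-order regret for another player.

Section 2 introduces coordinates adapted to the path of play. In Sect. 3 we give three conditions and prove that they hold at all equilibria if and only if (5) holds uniformly for nearby payoffs. Section 4 shows that the conditions are generic, even if one perturbs only an additive bonus for each action. In Sect. 5 we derive from them an error bound for $H$ and local quadratic convergence of (3) and (4) near all of $Z$. Section 6 shows that the piecewise error bound can fail robustly, so the theory in [7] for $F$ does not yield this result.

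We write $JH$ for the Jacobian of $H$, $\Delta(S)$ for the probability simplex over a finite set $S$, and $\operatorname{ri}$ for the relative interior. Derivatives with respect to a variable in a simplex are taken along its affine hull. The letter $C$ denotes positive constants that may change from line to line.

Besides basic properties of semialgebraic sets [2], we use two classical tools. *Hoffman's lemma* [13] bounds the distance to the nonempty solution set of a system of linear equations and inequalities by a multiple of the violation, with a factor independent of the right-hand side. The *transversality theorem* [10] concerns a smooth mapping $\Psi(s,c)$ into a Euclidean space, with $s$ in a manifold and $c$ in a Euclidean space. If the derivative with respect to $c$ is always surjective, then, for almost every $c$, the derivative of $\Psi(\cdot,c)$ is surjective at each of its zeros.

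## 2 A framework for the local analysis of extensive-form games

Fix a finite game tree with leaf set $T$ and players $\nu=1,\dots,N$. Chance moves with fixed positive probabilities are allowed. Let $\mathscr H$ be the set of information sets of the players. The action sets $A_h$, $h\in\mathscr H$, are pairwise disjoint, with union $\mathscr A$. We denote by $\nu(h)$ and $\nu(a)$ the owners of $h$ and $a$. A superscript $\nu$ selects the part of a set or vector belonging to player $\nu$, and $-\nu$ selects the rest.

We assume *perfect recall*: all nodes of $h$ are preceded by the same sequence of actions of player $\nu(h)$. In particular, no path meets an information set twice. Let $\sigma(h)$ be the last action of this sequence, or $\emptyset$ if there is none.

Behavior profiles are the elements of $B:=\prod_h\Delta(A_h)$. For a leaf $t$, let $A(t)$ be the set of actions on its path, and $\pi_t>0$ the product of the chance probabilities on it. For payoffs $u\in\mathbb R^{N\times T}$, define

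$$p_t(b):=\pi_t\prod_{a\in A(t)}b_a,\qquad U^\nu_u(b):=\sum_{t\in T}u^\nu_t\,p_t(b),$$

$$\operatorname{gap}_u(b):=\sum_{\nu=1}^N\max_{\beta\in B^\nu}\big(U^\nu_u(\beta,b^{-\nu})-U^\nu_u(b)\big).$$

The vector $p(b)$ is the *outcome* of $b$. Each $U_u^\nu$ is affine in each block $b_h$, so the maxima are attained at pure strategies. The gap is Lipschitz-continuous in $(u,b)$ on bounded sets. Its zero set $\mathrm{NE}(u)$ is compact, and it is nonempty by Nash's theorem and [16].

The probabilities that $a$ is played and that $h$ is reached are $m_a:=\sum_{t:\,a\in A(t)}p_t$ and $m_h:=\sum_{a\in A_h}m_a$. On $B$ they satisfy

$$m_a(b)=b_a\,m_h(b),\qquad a\in A_h. \tag{6}$$

For $c\in\mathbb R^{\mathscr A}$, let $u[c]$ be the payoff vector obtained by paying the *bonus* $c_a$ to player $\nu(a)$ whenever $a$ is played. Thus,

$$U^\nu_{u[c]}=U^\nu_u+\sum_{a\in\mathscr A^\nu}c_a m_a. \tag{7}$$

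The *realization plan* $x(b)\in\mathbb R^{\mathscr A}$ is defined by $x_a=x_{\sigma(h)}b_a$ for $a\in A_h$, with the constant $x_\emptyset:=1$. The mapping $b\mapsto x(b)$ is polynomial and maps $B$ onto the polytope

$$X:=\Big\{x\ge0\ \Big|\ \sum_{a\in A_h}x_a=x_{\sigma(h)},\ h\in\mathscr H\Big\}=:\{x\ge0\mid Ex=d\}.$$

The matrix $E$ has full row rank by its triangular structure, and $X$ contains a strictly positive point. Each $U_u^\nu$ is a polynomial in $x$ that is affine in $x^\nu$. Let $g^\nu$ be its gradient with respect to $x^\nu$, and $g:=(g^1,\dots,g^N)$. Then

$$\operatorname{gap}_u(b)=\max_{\xi\in X}\,g(x)^\top(\xi-x)\quad\text{for } x=x(b). \tag{8}$$

By linear programming duality, $b$ is an equilibrium if and only if $x(b)$ is the $x$-part of a solution of (1); see [19].

Now fix $b^*\in B$ and define

$$\mathscr H_+:=\{h\mid m_h(b^*)>0\},\qquad \mathscr H_0:=\mathscr H\setminus\mathscr H_+,$$

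$$\mathscr A_+:=\{a\mid m_a(b^*)>0\},\qquad \mathscr D:=\Big(\bigcup_{h\in\mathscr H_+}A_h\Big)\setminus\mathscr A_+.$$

Thus $\mathscr D$ consists of the unused actions at reached information sets. All four sets are determined by $\mathscr A_+$. Put

$$Q:=\prod_{h\in\mathscr H_+}\Delta(A_h\cap\mathscr A_+),\qquad Y:=\prod_{h\in\mathscr H_0}\Delta(A_h).$$

For $q\in Q$, small $\varepsilon\in\mathbb R_+^{\mathscr D}$ and $y\in Y$, we write $b=(q,\varepsilon,y)$ for the profile with $b_h=y_h$ for $h\in\mathscr H_0$, $b_a=\varepsilon_a$ for $a\in\mathscr D$, and

$$b_a=\Big(1-\sum_{a'\in A_h\cap\mathscr D}\varepsilon_{a'}\Big)q_a\quad\text{for } a\in A_h\cap\mathscr A_+.$$

These are bi-Lipschitz coordinates on a neighborhood of $b^*=(q^*,0,y^*)$ in $B$, and $q^*\in\operatorname{ri}Q$. The payoffs are polynomials in these coordinates, affine in each $q_h$, each $\varepsilon_a$ and each $y_h$. We write $\partial_a$ for $\partial/\partial\varepsilon_a$.

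**Lemma 1** *The following assertions hold.*

(i) *On any path, the first action outside $\mathscr A_+$, if there is one, belongs to $\mathscr D$.*

(ii) *On any path, the actions of a given player consist of actions in $\mathscr A_+$, then at most one action in $\mathscr D$, and then actions at sets in $\mathscr H_0$. Each part may be empty.*

(iii) *The outcome $p(q,0,y)$ does not depend on $y$ and vanishes at all leaves with $A(t)\not\subseteq\mathscr A_+$. If $q\in\operatorname{ri}Q$, then $m_h(q,0,y)>0$ for all $h\in\mathscr H_+$.*

*Proof* A node has positive probability under $b^*$ exactly when all actions preceding it lie in $\mathscr A_+$. This gives (i), and (iii) follows. Every $h\in\mathscr H_+$ contains such a node. By perfect recall, the earlier actions of $\nu(h)$ lie in $\mathscr A_+$ at every node of $h$, which gives (ii). □

**Lemma 2** *Fix $u$, $\nu$ and arbitrary strategies $b^{-\nu}$, and let $f(q^\nu,y^\nu):=U_u^\nu((q^\nu,0,y^\nu),b^{-\nu})$. Then*

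$$f(q^\nu,y^\nu)=\sum_{\sigma\in\mathscr A_+^\nu\cup\{\emptyset\}}x_\sigma(q^\nu)\,\psi_\sigma(y^\nu), \tag{9}$$

*where different functions $\psi_\sigma$ depend on disjoint groups of blocks $y_h$. If the derivative of $f(\cdot,y^\nu)$ vanishes at a point of $\operatorname{ri}Q^\nu$, then $f(\cdot,y^\nu)$ is constant.*

*Proof* Leaves following an action in $\mathscr D^\nu$ contribute nothing. Group the other leaves, and the sets in $\mathscr H_0^\nu$, by the last preceding action $\sigma$ in $\mathscr A^\nu_+$. For information sets this is well defined by perfect recall, and Lemma 1(ii) yields (9).

The mapping $q^\nu\mapsto(x_a(q^\nu))_{a\in\mathscr A_+^\nu}$ is a diffeomorphism of $\operatorname{ri}Q^\nu$ onto the relative interior of a polytope, with inverse $q_a=x_a/x_{\sigma(h)}$ for $a\in A_h\cap\mathscr A_+$. Since (9) is affine in $x$, the last assertion follows. □

The indifference conditions on the path of play form the square system $\Phi_u(q)=0$, where

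$$\Phi_u(q):=\big(\nabla_{q^\nu}U_u^\nu(q,0,y)\big)_{\nu=1}^N.$$

This mapping does not depend on $y$. We split bonuses as $c=(c_+,c_0)$, where $c_+$ is the part on $\mathscr A_+$.

**Lemma 3** *We have $\Phi_{u[c]}(q)=\Phi_u(q)+\Lambda(q)c_+$, where $\Lambda(q)$ is block diagonal with one block for each player. It has full row rank for $q\in\operatorname{ri}Q$.*

*Proof* By (7) and Lemma 1(iii), the formula holds with the $\nu$-th block equal to the transposed Jacobian of $q^\nu\mapsto(m_a(q,0,y))_{a\in\mathscr A_+^\nu}$. By (6), this mapping has the smooth left inverse $q_a=m_a/\sum_{a'\in A_h\cap\mathscr A_+}m_{a'}$. Hence its Jacobian is injective. □

Call a pure strategy $\beta$ of player $\nu$ *deviating* if $x_a(\beta)=1$ for some $a\in\mathscr D^\nu$. Every other pure strategy has the same realization plan as a strategy with $\varepsilon^\nu=0$. Put $M^\nu:=\sum_{a\in\mathscr D^\nu}m_a$. For $b=(q,0,y)$ with $q\in\operatorname{ri}Q$, and deviating $\beta$, let

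$$k_\beta(q):=M^\nu(\beta,b^{-\nu}).$$

By Lemma 1, this is the probability that play under $(\beta,b^{-\nu})$ uses an action outside $\mathscr A_+$. It is positive and does not depend on $y$. Define

$$\varphi_{u,q}(y):=\max_{\nu}\ \max_{\beta\text{ deviating}}\ \frac{U_u^\nu(\beta,b^{-\nu})-U_u^\nu(b)}{k_\beta(q)},\qquad b=(q,0,y), \tag{10}$$

with $\max\emptyset:=-\infty$. This is a maximum of finitely many polynomials in $y$.

**Lemma 4** *Let $q\in\operatorname{ri}Q$. Then $(q,0,y)\in\mathrm{NE}(u)$ if and only if $\Phi_u(q)=0$ and $\varphi_{u,q}(y)\le0$. A common bonus $\lambda$ on all actions in $\mathscr D$ leaves $\Phi_u$ unchanged and adds $\lambda$ to $\varphi_{u,q}$.*

*Proof* Both conditions are clearly necessary. If $\Phi_u(q)=0$, Lemmas 1(iii) and 2 show that strategies with $\varepsilon^\nu=0$ gain nothing. The remaining pure strategies are covered by $\varphi_{u,q}(y)\le0$. The last assertion follows from (7) and the definition of $k_\beta$. □

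## 3 Necessary and sufficient conditions for a stable error bound

Let $b^*\in\mathrm{NE}(u)$. For $a\in\mathscr D$, the number $\ell_a:=-\partial_aU_u^{\nu(a)}(b^*)$ is nonnegative. It is the marginal loss of the owner from using $a$. For $e\in\mathbb R_+^{\mathscr D}$, define

$$W^\nu(e,y):=\sum_{a\in\mathscr D\setminus\mathscr D^\nu}e_a\,\partial_aU_u^\nu(q^*,0,y),$$

$$R(e):=\sum_{a\in\mathscr D}e_a\ell_a+\sum_{\nu=1}^N\max_{y^\nu\in Y^\nu}\big(W^\nu(e,y^\nu,y^{*,-\nu})-W^\nu(e,y^*)\big). \tag{11}$$

All summands in (11) are nonnegative. Suppose that deviations occur with small probabilities proportional to $e$. Then the first sum measures the loss of the deviators, and the second measures what the players could gain by responding better to the deviations of others.

**Condition 1** (Deviations cause regret) $R(e)>0$ holds for all $e\in\Delta(\mathscr D)$.

**Condition 2** (Nonsingularity on the path) The matrix $J\Phi_u(q^*)$ is nonsingular.

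**Condition 3** (Constraint qualification off the path) Either $\varphi_{u,q^*}(y^*)<0$, or the directional derivative satisfies $\varphi_{u,q^*}'(y^*;\hat y-y^*)<0$ for some $\hat y\in Y$.

We call $b^*$ *regular* if Conditions 1–3 hold, and we call $u$ *regular* if all its equilibria are regular. If $\mathscr D=\emptyset$, Conditions 1 and 3 hold trivially.

In a simultaneous-move game, $\mathscr H_0=\emptyset$, and regularity means strict complementarity together with a nonsingular Jacobian, as in [11]. In general it implies neither isolatedness nor strict complementarity. Condition 1 extends a genericity assumption familiar from two-player index theory: an outside option should not pay exactly as much as an equilibrium of the game that it avoids; cf. [12,17].

*Example 1* Player 1 enters with probability $\varepsilon$. Otherwise both players receive 0. After entry, player 2 chooses the common payoff $1$ with probability $y$, and $-1$ otherwise. Then

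$$\operatorname{gap}_u(\varepsilon,y)=\max\{0,2y-1\}-\varepsilon(2y-1)+2\varepsilon(1-y).$$

All points with $\varepsilon=0$ and $y\le1/2$ are equilibria. At $y^*=1/2$, entry costs player 1 nothing. Nevertheless $R(e)=e$, owing to the regret of player 2. Since $\varphi_{u,q^*}(y)=2y-1$ and $Q$ is a point, this equilibrium is regular. □

We first show that the conditions are sufficient for a local error bound that is uniform in the payoffs.

**Proposition 1** *Let $b^*\in\mathrm{NE}(u)$ be regular. Then there is $\kappa>0$ such that $\operatorname{dist}[b,\mathrm{NE}(u')]\le\kappa\operatorname{gap}_{u'}(b)$ for all $(u',b)$ near $(u,b^*)$ with $b\in B$. Moreover, all equilibria of $u$ near $b^*$ have the outcome $p(b^*)$.*

*Proof* Write $b=(q,\varepsilon,y)$ and $\rho:=\operatorname{gap}_{u'}(b)$. We correct $\varepsilon$, $q$ and $y$ in turn.

Consider the gain of player $\nu$ from switching to $(q^\nu,0,\tilde y^\nu)$, where $\tilde y^\nu\in Y^\nu$. It is a polynomial in $(u',q,\varepsilon,y,\tilde y^\nu)$, and it vanishes for $\varepsilon=0$ by Lemma 1(iii). Its derivative with respect to $\varepsilon$ at $(u,b^*)$, in a direction $e$, equals

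$$\sum_{a\in\mathscr D^\nu}e_a\ell_a+W^\nu(e,\tilde y^\nu,y^{*,-\nu})-W^\nu(e,y^*).$$

Maximizing over the compact set $Y^\nu$ and summing over $\nu$, we obtain $\rho\ge R(\varepsilon)-o(\|\varepsilon\|)$ as $(u',b)\to(u,b^*)$. The function $R$ is continuous and positively homogeneous. Hence Condition 1 yields

$$\|\varepsilon\|\le C\rho. \tag{12}$$

By Lipschitz continuity, $\operatorname{gap}_{u'}(q,0,y)\le C\rho$.

Since $q$ is near $q^*\in\operatorname{ri}Q$, each block $q_h$ can be moved by a fixed distance in any direction within its simplex. The payoffs are affine in $q_h$, so $\|\Phi_{u'}(q)\|\le C\operatorname{gap}_{u'}(q,0,y)$. By Condition 2 and the implicit function theorem, $\Phi_{u'}$ has a unique zero $q'$ near $q^*$. It depends continuously on $u'$, and

$$\|q-q'\|\le C\|\Phi_{u'}(q)\|\le C\rho. \tag{13}$$

Therefore $\operatorname{gap}_{u'}(q',0,y)\le C\rho$, and so $\varphi_{u',q'}(y)\le C\rho$.

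If $\varphi_{u,q^*}(y^*)<0$, then $\varphi_{u',q'}(y)<0$ near $(u,b^*)$, and we put $\bar y:=y$. Otherwise, take $\hat y$ from Condition 3. The functions in (10) that are negative at $(u,q^*,y^*)$ remain negative nearby. Those that vanish there have derivative at most $-\theta$ in the direction $\hat y-y$ throughout a neighborhood, for some fixed $\theta>0$. Put

$$\bar y:=y+\theta^{-1}\max\{0,\varphi_{u',q'}(y)\}\,(\hat y-y).$$

For $(u',b)$ close enough to $(u,b^*)$, we have in both cases $\bar y\in Y$, $\varphi_{u',q'}(\bar y)\le0$ and $\|\bar y-y\|\le C\rho$. By Lemma 4, $(q',0,\bar y)\in\mathrm{NE}(u')$. Together with (12) and (13), this proves the error bound.

For $u'=u$ and $\rho=0$, (12) and (13) give $\varepsilon=0$ and $q=q^*$. The last assertion follows from Lemma 1(iii). □

The next proposition shows that none of the three conditions can be dropped.

**Proposition 2** *Suppose that there are $\kappa>0$ and a neighborhood $\mathscr U$ of $u$ such that*

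$$\operatorname{dist}[b,\mathrm{NE}(u')]\le\kappa\operatorname{gap}_{u'}(b)\quad\text{for all } b\in B,\ u'\in\mathscr U. \tag{14}$$

*Then every $b^*\in\mathrm{NE}(u)$ is regular.*

*Proof* We first prove the following claim:

$$\text{if } (u',b') \text{ is near } (u,b^*) \text{ and } b'=(q',\varepsilon',y')\in\mathrm{NE}(u'),\text{ then }\varepsilon'=0. \tag{15}$$

Suppose that $\varepsilon'_a>0$ for some $a\in A_h\cap\mathscr D$. Put $\nu:=\nu(a)$ and $\tau:=\|\varepsilon'\|_1$. Since $\varepsilon'_a$ can be both increased and decreased, $\partial_aU_{u'}^\nu(b')=0$.

Let $u''$ arise from $u'$ by the bonus $-\delta$ on $\mathscr D$, with small $\delta>0$. Best-response values do not increase, and the sum of the payoffs at $b'$ decreases by at most $\delta\tau$, by (6). Thus (14) provides $b''\in\mathrm{NE}(u'')$ with $\|b''-b'\|\le\kappa\delta\tau$. For small $\delta$ we still have $\varepsilon''_a>0$, so $\partial_aU^\nu_{u''}(b'')=0$. By (7),

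$$\delta\,\partial_aM^\nu(b'')=\partial_aU^\nu_{u'}(b'')\le C\kappa\delta\tau.$$

Dividing by $\delta$ and letting $\delta\downarrow0$ gives $\partial_aM^\nu(b')\le C\kappa\tau$. This is impossible for $b'$ near $b^*$, because $\partial_aM^\nu(b^*)=m_h(b^*)>0$ by (6). Hence (15) holds.

*Condition 2.* Take any $c=(c_+,0)$. Since $\operatorname{gap}_{u[\tau c]}(b^*)=O(\tau)$ as $\tau\downarrow0$, (14) and (15) give equilibria $(q_\tau,0,y_\tau)$ of $u[\tau c]$ with $q_\tau-q^*=O(\tau)$. By Lemmas 3 and 4,

$$0=J\Phi_u(q^*)(q_\tau-q^*)+\tau\Lambda(q^*)c_++O(\tau^2).$$

So the range of $J\Phi_u(q^*)$ contains that of $\Lambda(q^*)$, which is the whole space.

*Condition 3.* Suppose that $\varphi_{u,q^*}(y^*)=0$, and pay the bonus $\tau>0$ on $\mathscr D$. Again there is an equilibrium $(q_\tau,0,y_\tau)$ within $O(\tau)$ of $b^*$. Lemma 4 and Condition 2 imply $q_\tau=q^*$ and

$$-\tau\ge\varphi_{u,q^*}(y_\tau)=\varphi_{u,q^*}'(y^*;y_\tau-y^*)+o(\tau).$$

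Thus $\hat y:=y_\tau$ has the required property for small $\tau$.

*Condition 1.* Suppose that $R(e)=0$ for some $e\in\Delta(\mathscr D)$, and put $b_\tau:=(q^*,\tau e,y^*)$. We construct bonuses $c=O(\tau)$ with

$$\operatorname{gap}_{u[c]}(b_\tau)=O(\tau^2). \tag{16}$$

Then (14) gives an equilibrium within $O(\tau^2)$ of $b_\tau$, which contradicts (15).

Let $f^\nu(q^\nu,y^\nu):=U^\nu_{u[c]}((q^\nu,0,y^\nu),b_\tau^{-\nu})$. Set $c_a:=0$ at sets in $\mathscr H_0$, and $c_a:=-K\tau$ on $\mathscr D$, with $K$ to be chosen. The functions $f^\nu$ do not depend on $K$. The equations

$$\nabla_{q^\nu}f^\nu(q^{*,\nu},y^{*,\nu})=0,\qquad \nu=1,\dots,N,$$

form a linear system in $c_+$ whose coefficients are polynomials in $\tau$. At $\tau=0$ it reads $\Lambda(q^*)c_+=0$. By Lemma 3 it has a solution $c_+=O(\tau)$, which we choose. By Lemma 2, $f^\nu(\cdot,y^{*,\nu})$ is then a constant, say $\bar f^\nu$.

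Every summand in (11) is zero. Together with Lemma 1(iii), this gives, uniformly in $y^\nu$,

$$f^\nu(q^{*,\nu},y^\nu)-\bar f^\nu=\tau\big(W^\nu(e,y^\nu,y^{*,-\nu})-W^\nu(e,y^*)\big)+O(\tau^2)\le C\tau^2.$$

In (9), vary one group of blocks at a time and use $x_\sigma(q^{*,\nu})>0$. This yields $\psi_\sigma(y^\nu)\le\psi_\sigma(y^{*,\nu})+C\tau^2$ for every $\sigma$. Hence $f^\nu\le\bar f^\nu+C\tau^2$ on $Q^\nu\times Y^\nu$. On the other hand, for fixed $K$,

$$U^\nu_{u[c]}(b_\tau)=\bar f^\nu-\tau\sum_{a\in\mathscr D^\nu}e_a\ell_a+O(\tau^2)=\bar f^\nu+O(\tau^2).$$

So pure strategies that are not deviating gain at most $C\tau^2$.

A deviating strategy $\beta$ has nonpositive gain at $(u,b^*)$. Its gain at $(u[c],b_\tau)$ is therefore at most $C_1\tau-K\tau(k_\beta(q^*)+O(\tau))$, where $C_1$ does not depend on $K$. This is negative for large fixed $K$ and small $\tau$. Thus (16) holds. □

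We combine the two propositions in the main result of this section.

**Theorem 1** *For a finite game with perfect recall, the payoff vector $u$ is regular if and only if (14) holds for some $\kappa>0$ and some neighborhood $\mathscr U$ of $u$. In particular, the regular payoff vectors form an open set, and each of them satisfies (5).*

*Proof* Let $u$ be regular. Cover the compact set $\mathrm{NE}(u)$ by finitely many open neighborhoods from Proposition 1. Outside their union, $\operatorname{gap}_{u'}$ is bounded away from zero, uniformly for $u'$ near $u$, whereas the distance in (14) is at most the diameter of $B$. This gives (14). The converse is Proposition 2. □

By Proposition 1 and compactness, a regular game has finitely many equilibrium outcomes. Moreover, $\operatorname{gap}_{u''}\le2N\|u'-u''\|_\infty$ on $\mathrm{NE}(u')$. Hence (14) shows that, near a regular game, the whole equilibrium set is Lipschitz-continuous in the payoffs with respect to the Hausdorff distance.

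## 4 Genericity of the conditions

We now fix an arbitrary payoff vector $u$ and perturb it by bonuses only. In the next three propositions, $\mathscr A_+$ is the set of actions played with positive probability under some profile. The first one adapts the classical argument behind generic finiteness of outcomes [9,11,15].

**Proposition 3** *For almost every $c_+$, the Jacobian of $\Phi_{u[c]}$ is nonsingular at each of its zeros in $\operatorname{ri}Q$. In particular, there are at most countably many such zeros.*

*Proof* Apply Lemma 3 and the transversality theorem. □

The essential new step concerns Condition 1. Only the proportions of the deviation probabilities matter in (11). For this reason, a violation leads to a system with one more equation than unknowns.

**Proposition 4** *Fix $c_+$ and $q^*\in\operatorname{ri}Q$. For almost every $c_0$, Condition 1 holds at all equilibria of $u[c]$ of the form $(q^*,0,y^*)$.*

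*Proof* For $e\in\mathbb R_+^{\mathscr D}$ and $y\in Y$, define

$$\mu_t(e,y):=\sum_{a\in\mathscr D}e_a\,\partial_ap_t(q^*,0,y),\qquad V_c^\nu(e,y):=\sum_{t\in T}u[c]^\nu_t\,\mu_t(e,y).$$

If $A(t)\subseteq\mathscr A_+$, then $\mu_t$ does not depend on $y$. If $A(t)$ contains two or more actions in $\mathscr D$, then $\mu_t=0$. By Lemma 1(i), every other path contains exactly one action $a\in\mathscr D$. In that case $\mu_t$ is $\pi_te_a$ times the product of the entries of $q^*$ and $y$ along the path.

Put $\mu_a:=\sum_{t:\,a\in A(t)}\mu_t$ and $\mu_h:=\sum_{a\in A_h}\mu_a$. Differentiating (6), we obtain

$$\mu_a=e_a\,m_h(q^*,0,y)\quad(a\in A_h\cap\mathscr D),\qquad \mu_a=y_a\,\mu_h\quad(a\in A_h,\ h\in\mathscr H_0). \tag{17}$$

The factor $m_h(q^*,0,y)$ in the first formula is a positive constant.

Suppose that $(q^*,0,y^*)\in\mathrm{NE}(u[c])$ and that $R(e^*)=0$ for some $e^*\in\Delta(\mathscr D)$. Let $\mathscr D'$ be the support of $e^*$. For $a\in\mathscr D'$ and $\nu=\nu(a)$, we have

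$$\frac{\partial V_c^\nu}{\partial e_a}(e^*,y^*)=-\ell_a=0. \tag{18}$$

By the equilibrium property and Lemma 1(iii), the function $y^\nu\mapsto\partial_aU_{u[c]}^\nu(q^*,0,y^\nu,y^{*,-\nu})$ is nonpositive. By (18), it is maximized at $y^{*,\nu}$. For every player $\nu$, the point $y^{*,\nu}$ also maximizes $W^\nu(e^*,\cdot,y^{*,-\nu})$, because $R(e^*)=0$. Consequently,

$$y^{*,\nu}\text{ maximizes }V_c^\nu(e^*,\cdot,y^{*,-\nu})\text{ on }Y^\nu,\qquad\nu=1,\dots,N. \tag{19}$$

Next, we remove the variables that play no role. Let $\mathscr H'$ consist of the sets $h\in\mathscr H_0$ with $\mu_h(e^*,y^*)>0$. Let $\mathscr A'$ be the union of the supports of $y_h^*$ for $h\in\mathscr H'$. Consider pairs $(e,y)$ such that $e$ is supported in $\mathscr D'$ and each $y_h$, $h\in\mathscr H'$, is supported in $\mathscr A'$. We claim that $\mu_t(e,y)=0$ whenever the path of $t$ takes an action outside $\mathscr A'$ at a set in $\mathscr H_0$.

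Indeed, suppose that $\mu_t(e,y)\ne0$, and let $a\in A_h$ be the first such action. The actions before it lie in $\mathscr A_+\cup\mathscr A'$, except for exactly one in $\mathscr D'$. Continue from the node of $h$ by actions that have positive probability in $(q^*,0,y^*)$. This leads to a leaf $t'$ with $\mu_{t'}(e^*,y^*)>0$. Hence $h\in\mathscr H'$, and so $y_a=0$, a contradiction.

On these pairs, therefore, $V_c^\nu$ does not depend on the blocks $y_h$ with $h\notin\mathscr H'$. We regard it as a function of the remaining variables. Moreover, $\mu_h>0$ for all $h\in\mathscr H'$ on the manifold

$$S:=\operatorname{ri}\Delta(\mathscr D')\times\prod_{h\in\mathscr H'}\operatorname{ri}\Delta(A_h\cap\mathscr A').$$

For each player $\nu$, differentiate $V_c^\nu$ with respect to that player's own variables. These are the $e_a$ with $a\in\mathscr D'\cap\mathscr A^\nu$, treated as free variables, and the blocks $y_h\in\Delta(A_h\cap\mathscr A')$ with $h\in\mathscr H'\cap\mathscr H^\nu$. Collect these derivatives, evaluated at $s\in S$, in a vector $\Psi(s,c_0)$. It has $\dim S+1$ components. By (18) and (19), it vanishes at the point of $S$ given by $(e^*,y^*)$.

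By (7), the derivative of $\Psi$ with respect to the bonuses on $\mathscr D'\cup\mathscr A'$ is block diagonal. Its $\nu$-th block is the transposed Jacobian of the mapping from player $\nu$'s own variables to the $\mu_a$ with $a\in(\mathscr D'\cup\mathscr A')\cap\mathscr A^\nu$. By (17), this mapping has a smooth left inverse. Thus the derivative of $\Psi$ with respect to $c_0$ is surjective.

The derivative of $\Psi(\cdot,c_0)$ cannot be surjective, for reasons of dimension. So the transversality theorem shows that $\Psi(\cdot,c_0)$ has no zero for almost every $c_0$. Finally, $S$ and $\Psi$ are determined by the pair $(\mathscr D',\mathscr A')$, and there are only finitely many such pairs. □

For Condition 3 we use a semialgebraic Sard-type argument, as in the work of Bolte, Hochart and Pauwels [3] on constraint qualifications.

**Proposition 5** *Fix $c_+$ and $q^*\in\operatorname{ri}Q$. For almost every $c_0$, Condition 3 holds at all equilibria of $u[c]$ of the form $(q^*,0,y^*)$.*

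*Proof* We may assume that $\mathscr D\ne\emptyset$. Fix $c_0$, put $\varphi:=\varphi_{u[c],q^*}$, and let

$$\Sigma:=\{y\in Y\mid\varphi'(y;\hat y-y)\ge0\text{ for all }\hat y\in Y\}.$$

This semialgebraic set has finitely many connected components. Any two points of a component are joined in it by a continuous semialgebraic path $\zeta$. Except at finitely many parameter values, $\zeta$ and $\varphi\circ\zeta$ are differentiable, and both $\pm\dot\zeta$ are feasible directions of the polytope $Y$. Hence $\pm(\varphi\circ\zeta)'=\varphi'(\zeta;\pm\dot\zeta)\ge0$. It follows that $\varphi$ is constant on each component, so $\varphi(\Sigma)$ is finite.

Now add a common bonus $\lambda$ on $\mathscr D$. By Lemma 4, Condition 3 can fail at an equilibrium $(q^*,0,y^*)$ only if $-\lambda\in\varphi(\Sigma)$. The set of exceptional $c_0$ is semialgebraic and meets every line of this fixed direction in a finite set. By Fubini's theorem, it has measure zero. □

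We can now state the genericity theorem.

**Theorem 2** *Fix a finite game tree with perfect recall and any number of players.*

(i) *For every $u\in\mathbb R^{N\times T}$, the set of $c\in\mathbb R^{\mathscr A}$ for which $u[c]$ is not regular is closed, semialgebraic and of measure zero.*

(ii) *The set of nonregular $u\in\mathbb R^{N\times T}$ is closed, semialgebraic and of measure zero. Outside this set, (5) holds with a locally uniform constant.*

*Proof* Both sets are closed by Theorem 1. Conditions 1–3 can be written as first-order formulas over the reals, so both sets are semialgebraic. The same is true if only equilibria with a given $\mathscr A_+$ are considered.

Fix $\mathscr A_+$ and take $c_+$ as in Proposition 3. By Lemma 4, every equilibrium with this set $\mathscr A_+$ satisfies Condition 2, and its part $q^*$ lies in a countable set independent of $c_0$. By Propositions 4 and 5, all these equilibria are regular for almost every $c_0$. Fubini's theorem and a finite union over $\mathscr A_+$ prove (i).

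By (i), the set in (ii) has empty interior. Being semialgebraic, it has measure zero. The last assertion follows from Theorem 1. □

In view of the observation after Theorem 1, this contains the generic finiteness theorem of Kreps and Wilson for Nash equilibrium outcomes.

## 5 An error bound and quadratic convergence for the smooth reformulation

We return to system (1). The next proposition transfers (5) to the primal-dual variables. It does not require unique multipliers.

**Proposition 6** *Suppose that (5) holds. Then there are $\eta_0>0$ and $\omega>0$ such that the set $\Omega_0:=\{s\in\Omega\mid\|H(s)\|\le\eta_0\}$ is bounded and*

$$\operatorname{dist}[s,Z]\le\omega\|H(s)\|\quad\text{for all } s\in\Omega_0. \tag{20}$$

*Proof* Let $s=(x,v,w)\in\Omega$ with $r:=\|H(s)\|\le1$. By Hoffman's lemma, there is $x'\in X$ with $\|x'-x\|\le Cr$. In particular, $x$ is bounded. The second block of $H$ gives

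$$\xi^\top w=d^\top v-\xi^\top g(x')+O(r)\quad\text{uniformly for }\xi\in X. \tag{21}$$

Subtracting the same relation for $\xi=x'$, we get

$$\xi^\top w+g(x')^\top(\xi-x')=(x')^\top w+O(r). \tag{22}$$

Furthermore, $(x')^\top w\le x^\top w+Cr\|w\|\le Cr(1+\|w\|)$. For a fixed strictly positive $\xi\in X$, (22) and $w\ge0$ imply $\|w\|\le C(1+r\|w\|)$. So $w$ is bounded if $r\le\eta_0$ and $\eta_0$ is small. Since $E$ has full row rank, $v$ is bounded as well.

We now have $(x')^\top w=O(r)$, and (22) yields $g(x')^\top(\xi-x')\le Cr$ for all $\xi\in X$. Choose $b\in B$ with $x(b)=x'$. By (8) and (5), there is $\bar b\in\mathrm{NE}(u)$ such that $\bar x:=x(\bar b)$ satisfies $\|\bar x-x\|\le Cr$.

By linear programming duality, the system

$$E^\top\bar v-\bar w=g(\bar x),\qquad d^\top\bar v=\bar x^\top g(\bar x),\qquad\bar w\ge0$$

is solvable, and each of its solutions gives a point $(\bar x,\bar v,\bar w)\in Z$. By the second block of $H$ and (21) with $\xi=x'$, the pair $(v,w)$ violates this system by $O(r)$. Its coefficient matrix does not depend on $\bar x$. Hence Hoffman's lemma provides a solution within $O(r)$ of $(v,w)$. □

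Since $H$ is smooth, convergence now follows by the arguments of [6,14]. We include them to show that the constants are uniform over $Z$.

**Theorem 3** *Consider a finite game with perfect recall and regular payoffs $u$. There are $\eta>0$ and $C>0$ with the following property. For every $z^0\in\Omega$ with $\|H(z^0)\|\le\eta$, each of the methods (3) and (4) either terminates at some $\bar z\in Z$ or generates a sequence converging to some $\bar z\in Z$. In both cases, all iterates satisfy*

$$\|z^{k+1}-\bar z\|\le C\|z^k-\bar z\|^2,\qquad\|z^0-\bar z\|\le C\|H(z^0)\|.$$

*Proof* By Theorem 1, Proposition 6 applies. Let $s\in\Omega_0\setminus Z$ and $r:=\|H(s)\|$, and let $\bar s$ be a nearest point of $Z$. By (20) and Taylor's formula,

$$\|\bar s-s\|\le\omega r,\qquad\|H(s)+JH(s)(\bar s-s)\|\le Cr^2.$$

Both subproblems are feasible and have compact level sets, so they have solutions. Comparing a solution $z$ with $\bar s$, we find a constant $\Gamma$, independent of $s$, such that

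$$\|z-s\|\le\Gamma r,\qquad\|H(s)+JH(s)(z-s)\|\le\Gamma r^2.$$

Taylor's formula now gives $\|H(z)\|\le C_2r^2$, with $C_2$ independent of $s$.

Take $\eta:=\min\{\eta_0,1/(2C_2)\}$ and write $r_k:=\|H(z^k)\|$. By induction, $z^k\in\Omega_0$ and $r_{k+1}\le C_2r_k^2\le r_k/2$. Hence the iterates reach or converge to some $\bar z\in Z$, and $\|z^k-\bar z\|\le2\Gamma r_k$. If $L$ is a Lipschitz constant of $H$ on $\Omega_0$, then

$$\|z^{k+1}-\bar z\|\le2\Gamma C_2r_k^2\le2\Gamma C_2L^2\|z^k-\bar z\|^2.\qquad\square$$

A starting point can be built from any behavior profile $b^0$. Take $x^0:=x(b^0)$, and let $(v^0,w^0)$ solve the dual of the linear program in (8). This dual solution is obtained by backward induction over the information sets. Then

$$\|H(z^0)\|_1=(x^0)^\top w^0=\operatorname{gap}_u(b^0).$$

Thus, in a generic game, every sufficiently accurate approximate equilibrium can be refined quadratically, at the cost of one linear program per iteration. Neither the supports nor the reached information sets have to be identified.

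## 6 Failure of the piecewise error bound

On bounded subsets of $\Omega$ we have $\|H\|\le C\|F\|$. So in a regular game, $F$ also provides a local error bound at every solution. The analysis of $F$ in [7], however, needs more. By [7, Theorem 3], the piecewise error bound [7, Condition 5] at a solution $z^*$ implies [7, Assumption 3]. The latter requires a constant $\Gamma$ such that, for every $s\in\Omega$ near $z^*$, some $z\in\Omega$ satisfies

$$\|z-s\|\le\Gamma\|F(s)\|,\qquad\|F(s)+G(s)(z-s)\|\le\Gamma\|F(s)\|^2. \tag{23}$$

Here $G(s)$ is the Jacobian of a selection of $F$ that is active at $s$. We show that this fails for an open set of games.

*Example 2* Consider the following game of perfect information with actions $1,\dots,9$. Player 1 chooses 1 or 2. After 2, player 2 chooses 3, 4 or 5. After 5, player 1 chooses 6 or 7. After 7, player 3 chooses 8 or 9. Each of the actions $a=1,3,4,6,8,9$ ends the game and pays $\alpha_a$ to player 1. Assume that

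$$\alpha_3<\alpha_1<\alpha_4,\qquad\alpha_8<\alpha_6<\alpha_9,\qquad\alpha_6<\alpha_4. \tag{24}$$

The payoffs of players 2 and 3 are arbitrary.

Let $v_1$ and $v_2$ be the multipliers of the two information sets of player 1. The rows of player 1 in the second equation of (1) read

$$\begin{aligned}w_1&=v_1-\alpha_1,& w_2&=v_1-v_2-\alpha_3x_3-\alpha_4x_4,\\ w_6&=v_2-\alpha_6x_5,& w_7&=v_2-x_5(\alpha_8x_8+\alpha_9x_9).\end{aligned} \tag{25}$$

The gradients $g^2$ and $g^3$ vanish whenever $x_2=x_6=x_7=0$.

Define $x^*\in X$ by $x^*_2=x^*_5=x^*_6=x^*_7=0$ and

$$\alpha_3x_3^*+\alpha_4x_4^*=\alpha_1,\qquad\alpha_8x_8^*+\alpha_9x_9^*=\alpha_6.$$

The other entries of $x^*$ are positive by (24). With $v_1^*=\alpha_1$, all other entries of $v^*$ zero, and $w^*=0$, we obtain a solution $z^*$ of (1). These are the only multipliers for $x^*$. For player 1, this follows from $w_1=0$ and $w_6=v_2=-w_2$. For players 2 and 3, it follows from $w_3=w_8=0$. In particular, strict complementarity fails.

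Put $\theta:=\alpha_9-\alpha_8>0$. For small $\lambda>0$, let $s_\lambda$ differ from $z^*$ in the entries

$$x_4=x_4^*-\lambda,\quad x_5=\lambda,\quad x_6=x_7=2\theta\lambda^2,\quad x_8=x_8^*+\lambda,\quad x_9=x_9^*-\lambda,$$

$$v_2=\alpha_6\lambda,\quad w_2=(\alpha_4-\alpha_6)\lambda,\quad w_7=\theta\lambda^2.$$

Then $s_\lambda\in\Omega$, the equations (25) hold, and $\|F(s_\lambda)\|=O(\lambda^2)$. Since $w_6<x_6$ and $w_7<x_7$, every selection active at $s_\lambda$ contains the components $w_6$ and $w_7$.

Suppose that $z$ satisfies (23) with $s=s_\lambda$. Then $z-s_\lambda=O(\lambda^2)$. At $z$ we have $w_6,w_7=O(\lambda^4)$, and (25) holds up to $O(\lambda^4)$ by Taylor's formula. Subtracting the last two equations in (25) gives

$$x_5(\alpha_6-\alpha_8x_8-\alpha_9x_9)=O(\lambda^4).$$

But the left-hand side equals $\theta\lambda^2+O(\lambda^3)$, which is a contradiction for small $\lambda$. Hence Assumption 3 and Condition 5 of [7] fail at $z^*$ for all payoffs in the open set (24). □

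By Theorem 2, almost all games in Example 2 are regular. For them, Theorem 3 applies near $z^*$ although neither strict complementarity nor the piecewise error bound holds there.

## 7 Concluding remarks

For finite games with perfect recall, we characterized the payoffs for which the gap provides a Lipschitzian error bound that is stable under perturbations, and we proved that these payoffs are generic. This extends Harsanyi's regularity theorem to game trees, where equilibria need not be isolated or strictly complementary. For regular payoffs, two standard Newton-type methods converge locally quadratically near every equilibrium when applied to the smooth reformulation. The known sufficient conditions for the min-reformulation fail on an open set of games.

The results have limits. The constants depend on the game, and we do not estimate them. The convergence statement is local. A prescribed family of payoffs with ties, such as a family of repeated games, may lie entirely in the exceptional set. In that case Theorem 2 guarantees regularity only after a generic perturbation by bonuses, which can be arbitrarily small.
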